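# Two Counterfactual Branches Suffice: Learning and Control in Joint MDPs with a Hidden Persistent Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint Markov decision processes (JMDPs) describe simulators in which several counterfactual branches share exogenous randomness. We ask how many branches must share it for learning to be tractable. We study a hidden scenario that takes at most $K$ values and persists for the whole episode. With one branch this is a latent MDP, where control needs exponentially many episodes in $K$. We prove that two branches remove this barrier, with no separation, observability or coverage assumption. Polynomially many two-branch queries learn the joint trajectory law of every pair of history-dependent policies to total variation $\epsilon$. This gives near-optimal control for the expected return, the probability of superiority and every other bounded two-branch payoff. The rate is $\epsilon^{-4}$, and we show that this exponent is optimal. When the scenario is the only randomness, exactly $\lfloor\log_2K\rfloor+1$ branches are needed to identify the whole counterfactual tree, and we learn it at that threshold with a $K^{O(\log\log K)}$ dependence on $K$.

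## 1 Introduction

Comparing two policies under common randomness means studying the gap random variable (RV)
$$
G^{\pi,\tilde\pi}=Z^\pi-Z^{\tilde\pi},\qquad Z^\pi=\sum_{t=0}^{H-1}\gamma^tR_t .
$$
Kaya, Ghasemi and Hashemi (2026) introduced JMDPs to give such quantities a meaning. Their $m$-joint sample transition model ($m$-JSTM) returns the outcomes of $m$ actions under one exogenous draw, and they use it to evaluate mixed return moments of a fixed policy. Three tasks lie beyond moments:

1. learning the law of the gap for all pairs of policies at once,
2. optimizing an objective such as $\mathbb E[Z^\pi]$ or $\mathbb P(G^{\pi,\tilde\pi}>0)$ in an unknown environment,
3. learning the joint law of all counterfactual branches.

**Persistent randomness.** The one-step coupling regime of Kaya, Ghasemi and Hashemi refreshes the shared noise at every step. Many disturbances last longer: a demand regime, a user type, or the seed of a generated level. A hidden persistent disturbance turns the marginal model into a latent MDP, for which even expected-return control has exponential sample complexity (Kwon et al., 2021).

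**What a second branch adds.** Two branches do not reveal the scenario, and in general they do not identify the model. They do reveal inner products between the unnormalized beliefs attached to any two histories. We show that this suffices for exploration.

**Contribution and scope.** Let $S$ and $N$ be the numbers of states and actions.

- **Two branches.** With $\tilde O(H^4K^{12}S^7N^6\epsilon^{-4})$ queries we solve tasks 1 and 2 (Theorem 5.5 and Corollary 5.6).
- **Lower bounds.** One branch needs $2^{\Omega(K)}$ queries. With two, no bound polynomial in the other parameters can have an exponent below 4 on $1/\epsilon$ (Theorem 5.7).
- **The whole tree.** For deterministic scenarios we find the exact number of branches needed for task 3, and give a nearly polynomial-time algorithm at that number (Theorem 6.3). This also applies to the $m$-JSTM of an ordinary JMDP.

Theorem 5.5 bounds queries and not running time. Planning is PSPACE-hard even in a known latent MDP (Steimle et al., 2021).

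## 2 Related Works

**Joint MDPs.** Kaya, Ghasemi and Hashemi (2026) prove convergence of joint moment evaluation. Kaya et al. (2026) prove convergence of joint return laws under mean-greedy control. Both work in the one-step regime and do not address exploration.

**Latent MDPs.** The exponential lower bound is due to Kwon et al. (2021), and our Example 1 is a version of their construction. The best assumption-free upper bound we know has the form $\mathrm{poly}(S,N)^{O(K)}$ (Kwon et al., 2024a). Polynomial guarantees have needed more:

- the hidden variable is revealed in hindsight (Kwon et al., 2021; Lee et al., 2023),
- the scenarios are separated and are observed for long enough (Brunskill and Li, 2013; Chen et al., 2024), or
- observations or side information satisfy a revealing condition (Liu et al., 2022; Kwon et al., 2024b).

We borrow likelihood-based confidence sets and operator telescoping from Liu et al. (2022). Where their analysis inverts a well-conditioned observation matrix, ours uses an orthogonal alignment that always exists.

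**Grouped samples.** Two samples from one mixture component are a known way to estimate the span of the components (Rabani et al., 2014; Kong et al., 2020). Identifying the components can require groups of size $2K-1$ (Vandermeulen and Scott, 2019). These problems involve no exploration.

**Population recovery.** Partial identification (Wigderson and Yehudayoff, 2016) recovers a law with $K$ atoms from marginals of logarithmic order, amplifying errors by $K^{O(\log K)}$. Lovett and Zhang (2015) obtain $K^{O(\log r)}$ for atoms in a Hamming ball of radius $r$. Their noisy-recovery algorithm, and that of De et al. (2016), are faster, but see every coordinate through noise of constant rate. Section 6 builds on the halving idea of partial identification. Its new step is to reduce the order of the marginals by repeated square roots.

Overall, earlier polynomial guarantees assume that the scenario can be distinguished in some way. We assume only that it can be run twice.

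## 3 Preliminaries

**Definition 3.1 (Latent MDP).** Fix finite sets $\mathcal S$ and $\mathcal A$ of sizes $S$ and $N$, a start state $s_0$, and a horizon $H$. A *model* $\theta$ consists of a distribution $p$ on $[K]$ and transition kernels $P_u(\cdot\mid s,a)$ for $u\in[K]$. Some $p_u$ may vanish, so $K$ is only an upper bound.

The reward is $R_t=r(S_{t+1})$ for a known $r:\mathcal S\to[0,1]$, and $\gamma\in(0,1]$. Unknown finite-valued rewards and time-dependent kernels are covered by adding the last reward and the time to the state.

Let $\mathcal T_t$ be the set of histories $\tau_t=(s_0,a_0,\dots,a_{t-1},s_t)$. A policy is any kernel $\pi(a\mid\tau_t)$, and we put $\pi(\tau_t)=\prod_{j<t}\pi(a_j\mid\tau_j)$. The trajectory law in scenario $u$ is
$$
P_u^\pi(\tau)=\pi(\tau)\prod_{t<H}P_u(s_{t+1}\mid s_t,a_t),\qquad \tau\in\mathcal T_H .
$$

We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We use the following published inequality.

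**Lemma 3.2 (Powers and Størmer, 1970).** Positive semidefinite matrices $\Gamma,\hat\Gamma$ satisfy $\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_F^2\le\|\Gamma-\hat\Gamma\|_*$.

## 4 Persistent scenarios and the $m$-branch interface

**Definition 4.1 ($m$-branch query).** The learner submits policies $\pi_1,\dots,\pi_m$. The environment draws a fresh hidden $U\sim p$, runs each policy from $s_0$ in scenario $U$, and returns trajectories with law
$$
P_\theta^{\pi_1,\dots,\pi_m}(\tau^1,\dots,\tau^m)=\sum_up_u\prod_{i=1}^mP_u^{\pi_i}(\tau^i).
$$

The branches share $U$, and any further noise is private to each branch. If all the kernels $P_u$ are deterministic, the branches share all environmental randomness. The learner can neither observe $U$ nor reuse it in a later query.

**Remark 4.2.** Take $H=1$ and deterministic scenarios, and regard reward–successor pairs as states. A scenario is then a counterfactual outcome table. Definition 4.1 becomes the $m$-JSTM of a JMDP whose table law $\mathcal J(\cdot\mid s_0)$ has at most $K$ atoms.

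**Example 1 (a lock).** Fix a password $z\in\{0,1\}^L$, states $c_1,\dots,c_{L+1}$, and equally likely scenarios $0,\dots,L$. At $c_t$ with $t\le L$, action $a_t$ leads to $c_{t+1}$, except that scenario $u$ falls into a sink if
$$
(a_t=z_t\text{ and }u=t)\quad\text{or}\quad(a_t\ne z_t\text{ and }u<t).
$$
From $c_{L+1}$, scenario 0 enters a goal state with reward 1, and the others enter the sink.

By induction, exactly one of the scenarios $0,\dots,t$ survives step $t$. It is the time of the last wrong action, or 0 if there was none. So exactly one scenario falls at each step, whatever the actions are. A single branch sees a uniform exit time, and can be rewarded only by playing all of $z$.

Now let two branches differ at step $t-1$ and both play $a$ at step $t$. They fall together at step $t$ with probability $1/(L+1)$ if $a=z_t$, and with probability 0 otherwise. Two branches can therefore read $z_2,\dots,z_L$ one letter at a time.

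**Example 2 (parity).** Let $H=1$, with $d$ actions and two outcomes. Let the outcome table be uniform on the even-parity strings of $\{0,1\}^d$, or on the odd-parity strings. Each law uses $2^{d-1}$ scenarios. The laws have disjoint supports, yet any $d-1$ branches have the same joint law under both.

## 5 Learning and control from two branches

We first show that agreement on pair laws aligns the beliefs of two models, and then use this to explore. Proofs are in Appendix A.

Let $D(s,a,s')=\mathrm{diag}\big(P_u(s'\mid s,a)\big)_{u\in[K]}$. Define vectors in $\mathbb R^K$ by
$$
b(s_0)=(\sqrt{p_u})_{u\in[K]},\qquad b(\tau_t,a,s')=D(s_t,a,s')\,b(\tau_t).
$$
Directly from the definitions,
$$
P_\theta^{\pi,\tilde\pi}(\tau,\tilde\tau)=\pi(\tau)\tilde\pi(\tilde\tau)\langle b(\tau),b(\tilde\tau)\rangle,
\qquad
\sum_{\tau\in\mathcal T_t}\pi(\tau)\|b(\tau)\|_1=\sum_u\sqrt{p_u}\le\sqrt K. \tag{1}
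$$

Let $\hat\theta$ be a second model, with corresponding $\hat D$ and $\hat b$. For a nonempty list of policies $\Pi=(\pi_1,\dots,\pi_k)$, put
$$
\zeta^2=\sum_{i,j\in[k]}\mathsf h^2\big(P_\theta^{\pi_i,\pi_j},P_{\hat\theta}^{\pi_i,\pi_j}\big).
$$

**Lemma 5.1 (Alignment).** There is an orthogonal $K\times K$ matrix $O$ with
$$
\sum_{i=1}^k\sum_{\tau\in\mathcal T_H}\pi_i(\tau)\,\|Ob(\tau)-\hat b(\tau)\|_1\le2K\sqrt{k\zeta}.
$$

To pass from $\Pi$ to other policies, we record which belief directions a policy visits. Sums of sets below are Minkowski sums, $[-v,v]$ is a segment, and $\mathbb B$ is the Euclidean unit ball.

**Definition 5.2 (Cover).** Fix $\lambda>0$. In the model $\theta$, let
$$
\mathcal Y^\pi_{s,a}=\sum_{t<H}\ \sum_{\tau\in\mathcal T_t:\,s_t=s}\pi(\tau)\pi(a\mid\tau)\,[-b(\tau),b(\tau)],
\qquad
\mathcal C_{s,a}=\lambda\mathbb B+\sum_{i=1}^k\mathcal Y^{\pi_i}_{s,a}.
$$
The list $\Pi$ *covers* $\pi$ if $\mathcal Y^\pi_{s,a}\subseteq\mathcal C_{s,a}$ for all $(s,a)$.

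**Lemma 5.3 (Transfer).** If $\Pi$ covers $\pi$ and $\tilde\pi$ in $\theta$, then every model $\hat\theta$ satisfies
$$
\mathrm{TV}\big(P_\theta^{\pi,\tilde\pi},P_{\hat\theta}^{\pi,\tilde\pi}\big)\le6HK^{3/2}\sqrt{k\zeta}+2\lambda SNK^2 .
$$

Coverage is required in only one of the two models. We can therefore measure progress in the true model.

**Lemma 5.4 (Progress).** Appending an uncovered policy to $\Pi$ at least doubles $\prod_{s,a}\mathrm{vol}(\mathcal C_{s,a})$.

### 5.1 The algorithm

Given $\epsilon,\beta\in(0,1)$, let $\lambda=\epsilon/(8SNK^2)$. Let $J$ be the least positive integer with
$$
2^J>\big(1+(2J+1)H\sqrt K/\lambda\big)^{KSN}. \tag{2}
$$
Thus $J=O(KSN\log(2KSNH/\epsilon))$. Put $\rho=\epsilon^2/(4608H^2K^3J^2)$, and let $n=\tilde O(KS^2N/\rho^2)$ be as specified in Appendix A.4.

Start with one arbitrary policy in $\Pi$, and repeat the following for at most $J$ rounds.

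1. Let $k=|\Pi|$. Make $n$ fresh queries $(\pi_i,\pi_j)$, each with $(i,j)$ uniform on $[k]^2$. Under a model $\theta$, an observation has law $Q_\theta(i,j,\tau,\tilde\tau)=k^{-2}P_\theta^{\pi_i,\pi_j}(\tau,\tilde\tau)$.
2. Compute a maximum likelihood model $\hat\theta$ from these observations. Let $\Theta=\{\theta:\mathsf h(Q_\theta,Q_{\hat\theta})\le\rho\}$.
3. If some $\theta\in\Theta$ and policies $\pi,\tilde\pi$ satisfy $\mathrm{TV}(P_\theta^{\pi,\tilde\pi},P_{\hat\theta}^{\pi,\tilde\pi})>\epsilon$, append $\pi$ and $\tilde\pi$ to $\Pi$. Otherwise return $\hat\theta$.

**Theorem 5.5 (Two branches suffice).** For every true model $\theta^*$, the algorithm makes
$$
\tilde O\big(H^4K^{12}S^7N^6\epsilon^{-4}\big)
$$
two-branch queries. With probability at least $1-\beta$, it returns a model $\hat\theta$ with
$$
\sup_{\pi,\tilde\pi}\ \mathrm{TV}\big(P_{\theta^*}^{\pi,\tilde\pi},P_{\hat\theta}^{\pi,\tilde\pi}\big)\le\epsilon .
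$$
The supremum is over all history-dependent policies, and $\tilde O$ hides powers of $\log(2KSNH/(\epsilon\beta))$.

### 5.2 Control and the gap RV

Total variation bounds the error in the expectation of every $[0,1]$-valued function, so the next statement is immediate.

**Corollary 5.6.** On the event of Theorem 5.5, the following hold for all $F:\mathcal T_H^2\to[0,1]$ simultaneously, with no further queries.

1. The model $\hat\theta$ gives $\mathbb E^{\pi,\tilde\pi}[F]$ within $\epsilon$ for every pair of policies.
2. For any baseline $\tilde\pi$, a policy maximizing $\mathbb E^{\pi,\tilde\pi}[F]$ in $\hat\theta$ is $2\epsilon$-optimal in $\theta^*$. The same holds for the objective $\min_{\tilde\pi}\mathbb E^{\pi,\tilde\pi}[F]$.

The choice $F=Z^\pi/H$ is ordinary latent MDP control. The second branch is used only for training, and the resulting policy acts on its own history. The choice $F=\mathbf 1\{G^{\pi,\tilde\pi}>y\}$ gives the whole gap distribution, including the probability of superiority. Action gaps are the case of policies that differ only in their first action.

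### 5.3 Lower bounds

**Theorem 5.7.** There is an absolute $c>0$ with the following property. Let $L\ge4$ and $0<\epsilon\le1/(6L+6)$. There is a family of models with $K=H=L+2$, $S=L+4$, $N=2$, $\gamma=1$ and returns in $\{0,1\}$, on which finding an $\epsilon$-optimal policy with probability $2/3$ requires

1. at least $c\,2^L$ one-branch queries,
2. at least $c\min\{2^L,\ \epsilon^{-4}L^{-5}\}$ two-branch queries.

Part 1 is the barrier of Kwon et al. (2021). Part 2, with $L=\lceil4\log_2(1/\epsilon)\rceil$ and $\epsilon\to0$, rules out any bound $\mathrm{poly}(K,S,N,H)\,\epsilon^{-a}$ with $a<4$.

## 6 Learning the whole counterfactual tree

Suppose now that every scenario is deterministic. Let $x_u(w)$ be the state reached by the action sequence $w$ in scenario $u$. The *counterfactual tree* is $X=(x_U(w))_{|w|\le H}$. Its law determines the joint law of any number of branches, and also the law of the best return in hindsight. Let $K,S\ge2$ and
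$$
d=\lfloor\log_2K\rfloor+1 .
$$

The key step is to simulate a wide interface by a narrow one. Let $P$ be a nonnegative measure on a Boolean cube with at most $K$ atoms. An *$(m,\eta)$-oracle* takes a set $I$ of at most $m$ coordinates. It returns a nonnegative measure with at most $K$ atoms that is within $\eta$ of the marginal $P_I$ in $\ell_1$. The errors may be adversarial.

**Definition 6.1 (Reduction).** We say that *$n$ reduces to $m$ at cost $c$* if a deterministic algorithm does the following for every such $P$ on at most $n$ coordinates and every given $\eta>0$. It makes at most $c$ calls to an $(m,\eta)$-oracle, and returns a nonnegative measure with at most $K$ atoms within $c\eta$ of $P$ in $\ell_1$.

Reductions compose and their costs multiply, because the inner reduction applied to $P_I$ serves as the oracle of the outer one.

**Lemma 6.2.** For an integer $q\ge2$, let $\ell=\lfloor\log_qK\rfloor+1$. Then $n$ reduces to $(q-1)\ell$ at cost $(12qn)^\ell$. The number of arithmetic operations is at most this cost times $\mathrm{poly}(n,q,K)$.

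Using $q=2$ once costs $n^{O(\log K)}$. Using $q\approx\sqrt n$ has polynomial cost, and needs to be repeated only $O(\log\log K)$ times.

**Theorem 6.3.** Suppose that the scenarios are deterministic.

1. With $d$-branch queries, one can learn the law of $X$ to total variation $\epsilon$ with probability $1-\beta$. The number of queries and arithmetic operations is
$$
\mathrm{poly}(S,N,H)\,K^{O(\log d)}\,\epsilon^{-2}\log(2/\beta).
$$
2. For each integer $j\ge0$, with $m\ge d^2K^{2^{-j}}$ branches the factor $K^{O(\log d)}$ can be replaced by $K^{O(j+1)}$.
3. If $N\ge d$, then $(d-1)$-branch queries do not identify the law of $X$, even for $H=1$.

By Remark 4.2, a JMDP with at most $K$ outcome tables per state is determined by its $d$-JSTM. That interface therefore determines the joint moment Bellman operators of every order, including orders far above $d$.

## 7 Conclusion

Under a hidden persistent scenario, one branch leaves control exponentially hard, while two make control and all pairwise comparisons learnable from polynomially many queries. For deterministic scenarios, $\lfloor\log_2K\rfloor+1$ branches reveal the entire counterfactual tree. We have not optimized the exponents of $K,S,N,H$ in Theorem 5.5. We also do not know whether Theorem 6.3 can be made fully polynomial at the exact threshold.

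## Appendix A. Proofs

### A.1 Proof of Lemma 5.1

For $i\in[k]$ and $\tau\in\mathcal T_H$, let
$$
w(i,\tau)=\pi_i(\tau)\big(\|b(\tau)\|_1+\|\hat b(\tau)\|_1\big).
$$
Indices with $w=0$ contribute nothing, and we discard them. By (1), $\sum w\le2k\sqrt K$.

Let $B$ have rows $\pi_i(\tau)b(\tau)^\top/\sqrt{w(i,\tau)}$, and define $\hat B$ in the same way from $\hat b$. Put $\Gamma=BB^\top$ and $\hat\Gamma=\hat B\hat B^\top$.

Fix two indices $(i,\tau)$ and $(j,\tilde\tau)$, with weights $w$ and $\tilde w$. Let $P$ and $\hat P$ be the probabilities of $(\tau,\tilde\tau)$ under $(\pi_i,\pi_j)$ in the two models. By (1), the corresponding entry of $\Gamma-\hat\Gamma$ is $(P-\hat P)/\sqrt{w\tilde w}$, and $P+\hat P\le w\tilde w$. Hence
$$
\frac{(P-\hat P)^2}{w\tilde w}\le\frac{2(P+\hat P)}{w\tilde w}\Big(\sqrt P-\sqrt{\hat P}\Big)^2\le2\Big(\sqrt P-\sqrt{\hat P}\Big)^2 .
$$
Summing gives $\|\Gamma-\hat\Gamma\|_F\le\sqrt2\,\zeta$. This matrix has rank at most $2K$, so $\|\Gamma-\hat\Gamma\|_*\le2\sqrt K\zeta$.

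The singular value decomposition of $B^\top\hat B$ provides an orthogonal $O$ with
$$
\|BO^\top-\hat B\|_F^2=\operatorname{tr}\Gamma+\operatorname{tr}\hat\Gamma-2\|B^\top\hat B\|_* .
$$
The nonzero squared singular values of both $B^\top\hat B$ and $\Gamma^{1/2}\hat\Gamma^{1/2}$ are the nonzero eigenvalues of $\Gamma\hat\Gamma$. Thus $\|B^\top\hat B\|_*\ge\operatorname{tr}(\Gamma^{1/2}\hat\Gamma^{1/2})$. With Lemma 3.2,
$$
\|BO^\top-\hat B\|_F^2\le\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_F^2\le2\sqrt K\zeta .
$$
Finally, $\|v\|_1\le\sqrt K\|v\|_2$ and Cauchy–Schwarz bound the sum in the lemma by
$$
\sqrt K\,\Big(\sum w\Big)^{1/2}\|BO^\top-\hat B\|_F\le2K\sqrt{k\zeta}.\qquad\square
$$

### A.2 Proof of Lemma 5.3

Take $O$ from Lemma 5.1. Define $e(\tau)=Ob(\tau)-\hat b(\tau)$ and $\Delta(s,a,s')=OD(s,a,s')-\hat D(s,a,s')O$. For $\tau\in\mathcal T_t$,
$$
e(\tau,a,s')=\hat D(s_t,a,s')\,e(\tau)+\Delta(s_t,a,s')\,b(\tau). \tag{3}
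$$
For any policy $\sigma$, let
$$
E_t(\sigma)=\sum_{\tau\in\mathcal T_t}\sigma(\tau)\|e(\tau)\|_1,
\qquad
M_t(\sigma)=\sum_{\tau\in\mathcal T_t}\sum_{a,s'}\sigma(\tau)\sigma(a\mid\tau)\|\Delta(s_t,a,s')b(\tau)\|_1 ,
$$
and let $M=\sum_{t<H}M_t$.

The matrices $\hat D(s,a,s')$ are diagonal, nonnegative, and sum over $s'$ to the identity. So $\sum_{s'}\|\hat D(s,a,s')v\|_1=\|v\|_1$ for every $v$. Applying the triangle inequality to (3) in two ways gives
$$
E_{t+1}\le E_t+M_t,\qquad M_t\le E_t+E_{t+1}.
$$
Also $e(\tau)=\sum_{s'}e(\tau,a,s')$ for every $a$, so $E_t\le E_{t+1}$. Consequently
$$
E_H(\sigma)\le E_0+M(\sigma),\qquad M(\sigma)\le2HE_H(\sigma),\qquad E_0\le E_H(\pi_1). \tag{4}
$$

Write $\phi_{\mathcal Y}(\xi)=\max_{y\in\mathcal Y}\langle\xi,y\rangle$ for the support function. It is monotone under inclusion and additive under Minkowski sums, and $\phi_{[-v,v]}(\xi)=|\langle\xi,v\rangle|$. If $\xi_{s,a,s',u}$ denotes row $u$ of $\Delta(s,a,s')$, then
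$$
M(\sigma)=\sum_{s,a,s',u}\phi_{\mathcal Y^\sigma_{s,a}}(\xi_{s,a,s',u}).
$$
Entry $(u,v)$ of $\Delta(s,a,s')$ is $O_{uv}\big(P_v(s'\mid s,a)-\hat P_u(s'\mid s,a)\big)$. Therefore
$$
\sum_{s',u}\|\xi_{s,a,s',u}\|_2\le2\sum_{u,v}|O_{uv}|\le2K^{3/2}.
$$
For a covered policy $\sigma$ it follows that
$$
M(\sigma)\le\sum_iM(\pi_i)+2\lambda SNK^{3/2}.
$$
Combining this with (4) and Lemma 5.1,
$$
E_H(\sigma)\le(2H+1)\sum_iE_H(\pi_i)+2\lambda SNK^{3/2}\le6HK\sqrt{k\zeta}+2\lambda SNK^{3/2}. \tag{5}
$$

Since $O$ is orthogonal,
$$
\langle b(\tau),b(\tilde\tau)\rangle-\langle\hat b(\tau),\hat b(\tilde\tau)\rangle
=\langle e(\tau),Ob(\tilde\tau)\rangle+\langle\hat b(\tau),e(\tilde\tau)\rangle .
$$
Its absolute value is at most $\|e(\tau)\|_1\|b(\tilde\tau)\|_1+\|\hat b(\tau)\|_1\|e(\tilde\tau)\|_1$, by Cauchy–Schwarz and $\|\cdot\|_2\le\|\cdot\|_1$. Multiply by $\pi(\tau)\tilde\pi(\tilde\tau)$, sum, and use (1). The total variation is at most $\frac12\sqrt K\,(E_H(\pi)+E_H(\tilde\pi))$, and (5) finishes the proof. $\square$

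### A.3 Proof of Lemma 5.4

Choose $(s,a)$ and $y\in\mathcal Y^\pi_{s,a}\setminus\mathcal C_{s,a}$, and write $\mathcal C=\mathcal C_{s,a}$. The new body $\mathcal C+\mathcal Y^\pi_{s,a}$ contains $\mathcal C+y$ and $\mathcal C-y$. These sets are disjoint. Indeed, $c+y=c'-y$ would give $y=(c'-c)/2\in\mathcal C$, because $\mathcal C$ is convex and symmetric. So this volume at least doubles, and none of the other bodies shrinks. $\square$

### A.4 Proof of Theorem 5.5

**Estimation.** We use the standard bracketing argument (van de Geer, 2000). Fix a round and condition on the earlier ones. Write $Q^*=Q_{\theta^*}$ and $\kappa=1/(2n(K+2HS))$.

Round every parameter of a model up to a multiple of $\kappa$, and substitute the results into the formula for $Q_\theta$. This gives a function $\bar Q\ge Q_\theta$ of total mass at most
$$
(1+K\kappa)(1+S\kappa)^{2H}\le1+1/n .
$$
There are at most $\mathcal N=(1+1/\kappa)^{2KS^2N}$ such functions. For each of them, the observations $Y_1,\dots,Y_n$ satisfy
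$$
\mathbb E\prod_{l=1}^n\sqrt{\frac{\bar Q(Y_l)}{Q^*(Y_l)}}
=\Big(\sum\sqrt{\bar QQ^*}\Big)^n\le\exp\Big(\tfrac12-\tfrac n2\,\mathsf h^2(\bar Q,Q^*)\Big).
$$
By Markov's inequality and a union bound, with probability $1-\beta/J$ each of these products is at most $J\mathcal N/\beta$ times the right side.

For the rounding $\bar Q$ of the maximum likelihood model, the product is at least 1. Hence $n\,\mathsf h^2(\bar Q,Q^*)\le1+2\log(J\mathcal N/\beta)$. Also $\mathsf h^2(\bar Q,Q_{\hat\theta})\le\|\bar Q-Q_{\hat\theta}\|_1\le1/n$. So
$$
\mathsf h^2(Q_{\hat\theta},Q^*)\le\frac{4+4\log(J\mathcal N/\beta)}{n}.
$$
Choose $n=\tilde O(KS^2N/\rho^2)$ so that the right side is at most $\rho^2$. Then, with probability $1-\beta$, we have $\theta^*\in\Theta$ in every round. We work on this event.

**Correctness.** If the algorithm returns, its stopping test applied to $\theta^*\in\Theta$ is the claimed guarantee.

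**Termination.** In each round $k\le2J$, and every $\theta\in\Theta$ has $\mathsf h(Q_\theta,Q^*)\le2\rho$. For the pair $(\theta^*,\theta)$ this means $\zeta\le2k\rho$, and so
$$
k\zeta\le8J^2\rho=\frac{\epsilon^2}{576H^2K^3}.
$$
By Lemma 5.3, every $\theta\in\Theta$ is within total variation $\epsilon/2$ of $\theta^*$ on every pair of policies covered in $\theta^*$. This includes $\theta=\hat\theta$. By the triangle inequality, each pair appended in step 3 must contain an uncovered policy.

Suppose that a pair is appended in all $J$ rounds. By Lemma 5.4, the product of volumes grows by a factor of at least $2^J$. Initially each $\mathcal C_{s,a}$ contains $\lambda\mathbb B$. At the end, by (1), it lies in $(\lambda+(2J+1)H\sqrt K)\mathbb B$. This contradicts (2).

The number of queries is at most $Jn=\tilde O(J^5H^4K^7S^2N\epsilon^{-4})$, which is the stated bound. $\square$

### A.5 Proof of Theorem 5.7

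**Construction.** Let $\alpha=6(L+1)\epsilon\le1$, and add a start state to Example 1. Give each of its $L+1$ scenarios probability $1/(2L+2)$. In these scenarios, a branch moves from the start to $c_1$ with probability $\alpha$, and otherwise to the sink.

Add a decoy scenario of probability $1/2$. It always enters $c_1$. From $c_t$ it falls with probability $1/(L+2-t)$ and otherwise advances, whatever the action. Its exit index is therefore uniform on $[L+1]$, and it is never rewarded.

Only one sequence of states leads through the lock. A policy is thus equivalent to a distribution on strings in $\{0,1\}^L$, and we may assume that the learner draws the strings before each query. A policy that plays $z$ with probability $\pi_z$ has value $3\epsilon\pi_z$. An $\epsilon$-optimal policy has $\pi_z\ge2/3$, so $z$ is its most likely string.

Consider a learner making $n$ queries. Let $A_z$ be the event that it submits $z$ on some branch, or that $z$ is the most likely string of its output. Success implies $\mathbb P(A_z)\ge2/3$ under password $z$.

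Now report the goal state as the sink. The observations are unchanged until $z$ is submitted, so $\mathbb P(A_z)$ is unchanged. We compare this modified model with a reference model in which every branch that enters the lock moves as the decoy does. The reference model does not depend on $z$. Under it, the average of $\mathbb P(A_z)$ over $z$ is at most $(2n+1)2^{-L}$.

**One branch.** By Example 1, the modified and reference laws coincide. Hence $(2n+1)2^{-L}\ge2/3$, which proves part 1.

**Two branches.** The laws differ only on outcomes where both branches enter the lock. Let $\upsilon$ be the uniform law on pairs of exit indices. On these outcomes, the modified and reference masses are
$$
\tfrac12\upsilon+\tfrac{\alpha^2}2\nu\qquad\text{and}\qquad\tfrac{1+\alpha^2}2\upsilon ,
$$
where the law $\nu$ depends on the query and on $z$, and has uniform marginals. In particular $\|\nu-\upsilon\|_2^2\le\|\nu\|_2^2\le1/(L+1)$.

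The $\chi^2$ divergence of one query from the reference, and hence its Kullback–Leibler divergence, is therefore at most $\alpha^4(L+1)/2$. The chain rule and Pinsker's inequality give
$$
\tfrac23\le(2n+1)2^{-L}+\tfrac12\alpha^2\sqrt{n(L+1)} .
$$
One of the two terms is at least $1/3$, which proves part 2. $\square$

### A.6 Proof of Lemma 6.2

A *cylinder* is a subset of the cube obtained by fixing some coordinates. Let $k\ge0$ have $j$ digits in base $q$, with $j=0$ for $k=0$, and put $\varepsilon_j=2(6qn)^j\eta$. We construct a procedure $\mathrm{Learn}(C,k)$ on cylinders that returns one of two answers:

- "over", in which case $P$ has more than $k$ atoms in $C$, or
- a nonnegative measure on $C$ with at most $k$ atoms, within $\varepsilon_j$ of $P|_C$ in $\ell_1$.

**Base case.** For $k=0$, ask the oracle for the mass of $C$. Return "over" if the answer exceeds $\eta$. Otherwise return the zero measure, whose error is at most $2\eta$.

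**Splitting.** For $k\ge1$, let $k'=\lfloor k/q\rfloor$ and start from the partition $\{C\}$. To examine a cell $B$, call $\mathrm{Learn}(B\cap\{x_i=v\},k')$ for every free coordinate $i$ and every $v\in\{0,1\}$. If both calls return "over" for some $i$, replace $B$ by those two halves. Otherwise declare $B$ final.

If the partition reaches $q$ cells, return "over". This is correct because the cells then contain at least $q(k'+1)>k$ atoms.

**Reconstruction.** Otherwise we end with fewer than $q$ final cells. In a final cell $B$, each free coordinate $i$ has a value $v_i$ whose call returned a measure $\hat P_i$. Let $z\in B$ have $z_i=1-v_i$ on the free coordinates. Partition $B\setminus\{z\}$ into sets $B_i$ according to the first coordinate that differs from $z$.

Estimate $P$ on $B_i$ by the restriction of $\hat P_i$. Estimate $P(\{z\})$ by the oracle's mass for $B$ minus the mass already assigned, clipped at zero. The error on $B$ is at most $2n\varepsilon_{j-1}+\eta\le3n\varepsilon_{j-1}$. The total error over all cells is at most $\varepsilon_j/2$.

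Keep the $k$ largest atoms of this estimate. If the discarded mass exceeds $\varepsilon_j/2$, then $P|_C$ must have more than $k$ atoms, and we return "over". Otherwise return the truncated measure, whose error is at most $\varepsilon_j$.

**Accounting.** Run the procedure on the whole cube with $k=K$. It cannot return "over", and the recursion has depth $\ell$. An examined cell fixes at most $q-2$ coordinates beyond those of $C$, and a recursive call fixes one more. Each oracle call therefore involves at most $(q-1)\ell$ coordinates.

One invocation examines fewer than $2q$ cells. It makes at most $4qn$ recursive calls and fewer than $q$ direct oracle calls. So the number of calls and the error amplification are both at most $2(6qn)^\ell\le(12qn)^\ell$. Each invocation uses $\mathrm{poly}(n,q,K)$ further operations. $\square$

### A.7 Proof of Theorem 6.3

**Composing reductions.** Lemma 6.2 with $q=K+1$ reduces $n$ to $K$ at cost $12(K+1)n$. For $2\le m\le K$, the choice $q=\lceil\sqrt m\rceil$ reduces $m$ to $\lfloor d\sqrt m\rfloor$ at cost at most
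$$
(12q^3)^\ell\le q^{7\ell}\le(qK)^7\le K^{14}.
$$
Set $m_0=K$ and $m_{j+1}=\min\{K,\lfloor d\sqrt{m_j}\rfloor\}$. By induction, $m_j\le d^2K^{2^{-j}}$, and $n$ reduces to $m_j$ at cost $nK^{O(j+1)}$.

For $j=\lceil\log_2d\rceil$ we have $m_j\le2d^2$. A last step with $q=2$ reduces $2d^2$ to $d$ at cost $(48d^2)^d$. Thus $n$ reduces to $d$ at cost $nK^{O(\log d)}$.

**Implementing the oracle.** For a list $V$ of action sequences, encode the pattern $(x_U(w))_{w\in V}$ in $n=|V|\lceil\log_2S\rceil$ bits. Its law has at most $K$ atoms, and any $m$ of its bits can be observed in one $m$-branch query.

The empirical law of $T$ such queries has expected $\ell_1$ error at most $\sqrt{K/T}$. By the bounded-differences inequality, $T=O((K+\log(1/\beta'))/\eta^2)$ fresh queries answer one oracle call with failure probability $\beta'$. A reduction of cost $c$ therefore learns the pattern law to $\ell_1$ error $\epsilon'$, with failure probability $c\beta'$, from
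$$
O\big(c^3(K+\log(1/\beta'))/\epsilon'^2\big)
$$
queries.

**Choosing the sequences.** Let $\epsilon'=\epsilon/(H+1)$, and let $W_0$ contain only the empty sequence. For $t=1,\dots,H$, learn the pattern law on
$$
V_t=\{wa:w\in W_{t-1},\ a\in\mathcal A\}.
$$
For each atom of the estimate and each state occurring in it, put into $W_t$ one sequence of $V_t$ at which that state occurs. Then $|W_t|\le KS$.

Call a scenario *good* if its pattern is an atom of all $H$ estimates. The other scenarios have total probability at most $H\epsilon'$. By induction on $t$, in a good scenario every state reachable at time $t$ is reached by a sequence in $W_t$.

Finally, learn the pattern law on $\bigcup_tV_t$ and normalize it, which leaves a total variation error of at most $\epsilon'$. Decode a pattern $y$, with $y(\emptyset)=s_0$, into a deterministic transition rule as follows. At time $t$, the pair $(s,a)$ leads to $y(wa)$, where $w$ is the first sequence in $W_t$ with $y(w)=s$. Use $s_0$ if there is no such sequence or the bit code is invalid.

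This rule reproduces the whole tree of every good scenario. The decoded law is therefore within total variation $(H+1)\epsilon'=\epsilon$ of the law of $X$. We made $H+1$ learning calls, each on at most $HKSN$ sequences. A union bound over them proves parts 1 and 2.

Part 3 is Example 2, with constant outcomes for any additional actions, since $2^{d-1}\le K$. $\square$
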